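# The Evaluation of Causal Effects with Two Proxies for Each Unobserved Categorical Variable: A Complete Criterion without Distinct Eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers causal diagrams of finite categorical variables with a positive joint distribution, where any number of exposures, confounders, mediators and outcomes may be unobserved. Each unobserved variable has two conditionally independent proxies, one of which is correct with probability above one half. The error matrices are unknown and nonsingular, and may depend on specified observed parents of the variable measured. The usual eigenvalue method needs distinct eigenvalues, which rules out null and threshold effects. We dispense with this assumption. First, we give a graphical criterion, checkable in polynomial time, that is necessary and sufficient for a causal effect on observed outcomes to be identified in every such model. When the errors depend only on the variable measured, it coincides with the criterion for error-free data. Next, for one exposure and one unobserved outcome, we give a necessary and sufficient criterion for the causal risk ratio. If the assumptions hold with a fixed margin, the identified quantities are Lipschitz functions of the observed distribution, however close the eigenvalues are. The constant one half cannot be lowered.

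## 1 INTRODUCTION

A causal diagram tells an investigator which causal effects can be computed from observational data. When its variables are recorded without error, the answer is complete: the formulas of Tian and Pearl (2002a, 2002b) yield every identifiable effect (Huang and Valtorta, 2006; Shpitser and Pearl, 2006).

Often, however, the variables of interest are known only through proxies. Alcohol intake may be assessed by a questionnaire and a biomarker, and the severity of a disease by two raters. A single study may contain several such variables. Known error rates can be removed by matrix inversion (Pearl, 2010), but the rates are seldom known.

Kuroki and Cai (2008) and Hu (2008) showed that two proxies can reveal the joint distribution of one unobserved categorical variable and the observed variables. Their method solves an eigenvalue problem and requires distinct eigenvalues. For an unobserved exposure, the eigenvalues are the risks at the exposure levels. The investigator must therefore assume that every two levels differ in risk in every stratum, which is often the question under study.

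Conditions of this kind persist in later work, including Kuroki and Pearl (2014), the generic results of Allman et al. (2009, 2015), and the theories for a hidden treatment (Zhou and Tchetgen Tchetgen, 2024) and a hidden outcome (Guo et al., 2026a). Guo et al. (2026b) allowed several unobserved variables, assuming that each has three proxies and that they are independent given the other observed variables. DiTraglia and García-Jimeno (2019) pointed out that small effects lead to weak identification. Bridge functions avoid the eigenvalue condition for certain unobserved confounders and mediators (Miao et al., 2018; Ghassami et al., 2025), and they yield a sound algorithm for general diagrams (Shpitser et al., 2023). These are sufficient conditions, and they concern observed exposures and outcomes.

Our purpose is to determine, for an arbitrary diagram, which causal effects two proxies per unobserved variable identify when nothing is assumed about the eigenvalues. The difficulty is that the joint distribution itself is then not identified. Section 2 states our assumptions: finite categories, positivity, independent nonsingular errors that may depend on observed parents, and one proxy that is correct more often than not. Section 3 describes the ambiguity that remains in the joint distribution. Section 4 gives the complete criteria and a uniformly root-$n$ consistent estimator. In particular, if the errors depend only on the variable measured, then every effect on observed outcomes that is identifiable from error-free data remains identifiable. Section 5 gives examples.

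## 2 PRELIMINARIES

### 2.1 CAUSAL DIAGRAMS

Let $V$ be a finite set of variables, each with finitely many categories. Let $G$ be a graph on $V$ with directed and bidirected edges and no directed cycle. Each bidirected edge $e$ stands for an unmeasured common cause $\xi_e$ of its endpoints. The $\xi_e$ are independent, have arbitrary state spaces and have no proxies. Each $W\in V$ is drawn given its parents and the causes $\xi_W$ on its bidirected edges. For $J\subseteq V$, let

$$q[J](v)=\mathrm E_\xi\prod_{W\in J}f(w\mid \mathrm{pa}(w),\xi_W).$$

This function depends only on $J$ and its parents, and $f=q[V]$ is the joint distribution. We assume $f>0$. Note that $f\le q[J]\le 1$.

A *district* of $J$ is a connected component of the bidirected graph induced on $J$. Fix a topological order of $V$, and write $J_{\le W}$ and $J_{<W}$ for the initial segments of $J$. Tian and Pearl (2002b) showed that

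$$q[J\setminus\{W\}]=\sum_w q[J]\qquad\text{if } W\in J \text{ has no child in } J,\tag{1}$$

and that, with $E$ ranging over the districts of $J$,

$$q[J]=\prod_E q[E],\qquad q[E]=\prod_{W\in E}\frac{q[J_{\le W}]}{q[J_{<W}]}.\tag{2}$$

A *reduction* is a decreasing sequence of sets, starting from $V$, in which each step either *deletes* a vertex with no child in the current set or passes to a district of the current set. Initial segments are obtained by deletions. Hence, along a reduction ending at $J$, equations (1) and (2) express $q[J]$ in terms of $f$.

### 2.2 CAUSAL EFFECT

Let $X$ and $Y$ be disjoint nonempty subsets of $V$. Let $D$ consist of $Y$ and the vertices that have a directed path to $Y$ avoiding $X$, and let $D_1,\dots,D_r$ be its districts. The causal effect of $X$ on $Y$ is

$$f(y\mid \mathrm{set}(X=x))=\sum_{D\setminus Y}q[D]=\sum_{D\setminus Y}\ \prod_{i=1}^r q[D_i].\tag{3}$$

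**DEFINITION 1**

Let $R\subseteq V$. An *$R$-hedge* for $D_i$ is a set $K\supsetneq D_i$ that forms a single district and in which every vertex has a directed path within $K$, possibly of length zero, to $D_i\cup(R\cap K)$. □

The case $R=\emptyset$ is the obstruction found by Huang and Valtorta (2006) and Shpitser and Pearl (2006). To search for an $R$-hedge, start from $J=V$ and repeat two operations: restrict $J$ to the ancestors within $J$ of $D_i\cup(R\cap J)$, including these vertices, and pass to the district containing $D_i$. Every $R$-hedge stays inside $J$, and the final set is either $D_i$ or an $R$-hedge. The search therefore takes polynomial time. If there is no $R$-hedge, it produces a reduction ending at $D_i$ in which no deletion step removes a vertex of $R$.

### 2.3 PROXY VARIABLES

Let $H\subseteq V$ be the set of unobserved variables. For each $U\in H$, we specify a set $Z_U$ of *observed parents* of $U$ on which its measurement errors may depend. We call $U$ *labelled* if $U\in X\cup Y$ or $Z_U\neq\emptyset$.

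**DEFINITION 2**

A *measurement model* consists of a positive distribution $f$ of $V$ and, for each $U\in H$, two proxies $S_U$ and $T_U$ with the same categories as $U$, such that:

(i) given $V=v$, all the proxies are independent, and $S_U=s$ and $T_U=t$ have probabilities $A_{U,z}(u,s)$ and $B_{U,z}(u,t)$, where $z$ is the value of $Z_U$;

(ii) the matrices $A_{U,z}$ and $B_{U,z}$ are nonsingular;

(iii) if $U$ is labelled, then $A_{U,z}(u,u)>1/2$ for all $u$ and $z$.

A *causal model* is a measurement model together with mechanisms on $G$ that generate $f$. □

We observe the distribution $p$ of $V\setminus H$ and the proxies. A quantity is *identifiable* if, for every choice of the numbers of categories, any two causal models with the same $p$ give it the same value.

A model is *$\delta$-regular* if $f\ge\delta$, the determinants in (ii) are at least $\delta$ in absolute value, and the entries in (iii) are at least $1/2+\delta$. Every model is $\delta$-regular for some $\delta>0$. Throughout, constants, including those in $O(\cdot)$, depend only on $\delta$, $G$ and the numbers of categories.

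## 3 RECOVERY OF THE JOINT DISTRIBUTION

For $U\in H$, write $v=(u,z,w)$, where $z$ is the value of $Z_U$ and $w$ is that of the remaining variables of $V$. Let

$$d_z(u,u')=\sum_w|f(w\mid u,z)-f(w\mid u',z)|.$$

We say that $u$ and $u'$ are *tied* at $z$ if $d_z(u,u')=0$. Ties produce repeated eigenvalues.

**THEOREM 1**

Consider two $\delta$-regular measurement models, the second marked by asterisks, and let $\varepsilon=\|p-p^*\|_1$. After a suitable permutation of the categories of each unlabelled variable in the second model, the following hold.

(a) With $\rho_U(u,z)=f^*(u\mid z)/f(u\mid z)$, we have $f^*=f\prod_{U\in H}\rho_U+O(\varepsilon)$.

(b) For all $U\in H$ and $z$, and every function $g$ with $|g(u)-g(u')|\le d_z(u,u')$,

$$\sum_u\{f^*(u\mid z)-f(u\mid z)\}\,g(u)=O(\varepsilon).$$

□

For $\varepsilon=0$, part (b) says that each class of tied categories has the same probability in both models. Only the division of probability within a class remains unknown. For $\varepsilon>0$, it is a Wasserstein bound of the kind used for mixtures whose components are not separated (Nguyen, 2013).

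The proof uses a classical property of diagonally dominant matrices (cf. Ostrowski, 1952).

**LEMMA 1**

Let $A$ and $A^*$ be stochastic matrices whose diagonal entries exceed $1/2$. Then they are nonsingular, the $u$th column $h$ of $(A^*)^{-1}$ satisfies $h(u)=\max_s|h(s)|\ge1$, and

$$\big(A(A^*)^{-1}\big)(u,u)\ge 2A(u,u)-1.$$

□

**PROOF OF LEMMA 1**

If a nonzero vector $h$ attains its largest absolute value at $s$, then

$$(Ah)(s)/h(s)\ge 2A(s,s)-1>0,\tag{4}$$

and likewise for $A^*$. This gives nonsingularity. If $A^*h$ is the $u$th unit vector, then (4) forces $s=u$ and $h(u)>0$. Moreover, $1=(A^*h)(u)\le h(u)$. Applying (4) to $A$ gives the last claim. Q.E.D.

**PROOF OF THEOREM 1**

Fix $U$ and $z$, and omit these subscripts. Let $\omega$ be a joint value of the observed variables of $V$ outside $Z_U$ and the proxies $S_{U'}$ with $U'\ne U$. Let $\lambda_\omega(u)$ be its probability given $(u,z)$, let $\Lambda_\omega=\mathrm{diag}(\lambda_\omega)$, and let $\pi$ be the row vector $f(\cdot\mid z)$. Define matrices $P(t,s)=p(t,s\mid z)$ and $Q_\omega(t,s)=p(t,s,\omega\mid z)$. As in Kuroki and Cai (2008) and Hu (2008),

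$$P=B^\top\mathrm{diag}(\pi)A,\qquad Q_\omega=B^\top\mathrm{diag}(\pi)\Lambda_\omega A,\qquad P^{-1}Q_\omega=A^{-1}\Lambda_\omega A.\tag{5}$$

By regularity, $p(z)\ge\delta$ and the inverses of $A$ and $P$ are bounded in both models. Thus $P^{-1}Q_\omega$ differs between the models by $O(\varepsilon)$. Let $C=A(A^*)^{-1}$, a bounded matrix whose rows sum to one. Then $\Lambda_\omega C=C\Lambda^*_\omega+O(\varepsilon)$, that is,

$$C(u,u')\{\lambda_\omega(u)-\lambda^*_\omega(u')\}=O(\varepsilon).\tag{6}$$

We claim that the diagonal of $C$ is bounded away from zero. If $U$ is labelled, Lemma 1 gives $C(u,u)\ge2\delta$. Otherwise there is only one stratum, and $|\det C|\ge\delta$ because $|\det A^*|\le1$. Some term in the expansion of $\det C$ is then bounded away from zero, and so are its factors. Permuting the categories of $U$ in the second model moves these factors to the diagonal.

Taking $u=u'$ in (6) now gives $\lambda^*_\omega=\lambda_\omega+O(\varepsilon)$. Hence (6) also holds with the asterisk removed. The vector $(\lambda_\omega(u))_\omega$ is the image of $f(\cdot\mid u,z)$ under a linear map that does not depend on $u$. For each value of the observed variables, this map is the tensor product of the matrices $A$ of the other unobserved variables, so it has a bounded inverse. Therefore

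$$C(u,u')\,d_z(u,u')=O(\varepsilon).\tag{7}$$

Comparing the distributions of $S_U$ given $z$, we obtain $\pi^*=\pi C+O(\varepsilon)$. In (b), we may subtract a constant from $g$ and assume $|g|\le2$. Then

$$\sum_u\{\pi^*(u)-\pi(u)\}g(u)=\sum_{u,u'}\pi(u)C(u,u')\{g(u')-g(u)\}+O(\varepsilon),$$

which is $O(\varepsilon)$ by (7). This proves (b).

For (a), define an operator on functions of $v$ by

$$(\mathcal C_Ug)(u',z,w)=\sum_u g(u,z,w)\,C_{U,z}(u,u').$$

Compare the distributions of $V\setminus H$ and all the $S_U$, and invert the matrices $A^*$. This gives $f^*=(\prod_U\mathcal C_U)f+O(\varepsilon)$. By (7),

$$
\begin{aligned}
(\mathcal C_Uf)(u',z,w)&=f(z)\sum_u\pi(u)\,C(u,u')\,f(w\mid u,z)\\
&=f(z)\,\pi^*(u')\,f(w\mid u',z)+O(\varepsilon).
\end{aligned}
$$

Thus $\mathcal C_Uf=\rho_Uf+O(\varepsilon)$. For $U'\ne U$, the function $\rho_{U'}$ does not involve $u$, so multiplication by it commutes with $\mathcal C_U$. Applying the operators one at a time proves (a). Q.E.D.

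The next lemma shows that the ambiguity left by Theorem 1 is real.

**LEMMA 2**

Let $f$ be a positive distribution, let $U\in H$, and let $f^*(v)=\rho(u,z)f(v)$. Suppose that $\rho\ge2/3$ and that $\sum_{u\in I}f(u\mid z)\{\rho(u,z)-1\}=0$ for every $z$ and every class $I$ of categories tied at $z$. Then there are measurement models with distributions $f$ and $f^*$ such that $p=p^*$. □

**PROOF OF LEMMA 2**

Draw $V$ from $f$. With probability $2/3$, let $U^*=U$. Otherwise, draw $U^*$ from the class $I$ containing $U$, with probabilities $f(u\mid z)\{3\rho(u,z)-2\}/f(I\mid z)$. The transition matrix $C_z$ from $U$ to $U^*$ has diagonal entries at least $2/3$, so it is nonsingular.

Transitions occur only between tied categories. Hence replacing $U$ by $U^*$ gives the distribution $f^*$, and $U$ is independent of the remaining variables given $(U^*,Z_U)$.

Set $S_U=U^*$ and $T_U=U$, and measure the other unobserved variables without error. If $U$ is regarded as the true variable, then $A=C_z$ and $B$ is the identity. If $U^*$ is regarded as the true variable, then $A^*$ is the identity and $B^*=\mathrm{diag}(\pi^*)^{-1}C_z^\top\mathrm{diag}(\pi)$. Both readings satisfy Definition 2. Q.E.D.

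## 4 IDENTIFICATION OF CAUSAL EFFECTS

### 4.1 THE TWO-PROXY CRITERION

**DEFINITION 3**

The pair $(X,Y)$ satisfies the *two-proxy criterion* if, for every $i$:

(i) $D_i$ has no $\emptyset$-hedge;

(ii) $D_i$ has no $Z_U$-hedge for any $U\in H\setminus(X\cup Y)$ that has a child in $D_i$. □

Under (i), choose a reduction ending at each $D_i$. Equations (1)–(3) then give the usual formula $\Psi_{x,y}(f)$ for the causal effect. It can be evaluated at any positive distribution, whether or not $G$ generates it, by fixing the arguments outside $D\cup X$ at arbitrary values.

**THEOREM 2**

Suppose that $Y\cap H=\emptyset$. In the causal models of Definition 2, the effect $f(y\mid\mathrm{set}(X=x))$ is identifiable for all $x$ and $y$ if and only if the two-proxy criterion holds. In that case, there is a constant $c$ such that

$$|\Psi_{x,y}(f^*)-f(y\mid\mathrm{set}(X=x))|\le c\,\|p^*-p\|_1\tag{8}$$

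for every $\delta$-regular causal model with distributions $(f,p)$ and every $\delta$-regular measurement model with distributions $(f^*,p^*)$. □

The proof occupies Sections 4.2 and 4.3. We first record two consequences.

**COROLLARY 1**

Suppose that $Y\cap H=\emptyset$ and that $Z_U=\emptyset$ for all $U\in H\setminus X$. Then the causal effect is identifiable from the proxies if and only if it is identifiable when all of $V$ is observed. □

Indeed, in both situations the criterion reduces to (i).

**COROLLARY 2**

Suppose that $Y\cap H=\emptyset$ and that the criterion holds. Let $\hat p$ be the empirical distribution of $n$ independent observations from a $\delta$-regular causal model, and let $N$ be the number of cells of $p$. Choose any $\delta$-regular measurement model that minimizes $\|p^*-\hat p\|_1$. Then

$$\mathrm E\,|\Psi_{x,y}(f^*)-f(y\mid\mathrm{set}(X=x))|\le2c\sqrt{N/n}.$$

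□

A minimizer exists by compactness. The bound follows from (8), since $\|p^*-p\|_1\le2\|\hat p-p\|_1$ and $\mathrm E\|\hat p-p\|_1\le\sqrt{N/n}$. The fitted $f^*$ itself need not converge to $f$.

### 4.2 SUFFICIENCY

Consider the two models in (8), with categories permuted as in Theorem 1. The permutations concern variables outside $X\cup Y$. They only reorder the sums in $\Psi_{x,y}(f^*)$ or change its arbitrarily fixed arguments.

Call a function $g(v)$ *$U$-Lipschitz* if it lies between two positive constants and

$$g(u,z,w)-g(u',z,w)=O(d_z(u,u')).$$

This property is preserved by products, by quotients, and by sums over variables outside $Z_U$. Theorem 1(b) gives, for such a function,

$$\sum_u\rho_U(u,z)f(u\mid z)\,g(u,z,w)=\sum_uf(u\mid z)\,g(u,z,w)+O(\varepsilon).\tag{9}$$

Call a set $J$ *good for $U$* if the following function is $U$-Lipschitz: $q[J]/f(u\mid z)$ when $U\in J$, and $q[J]$ when $U\notin J$.

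**LEMMA 3**

Consider a reduction ending at $J$, and let $q^*[J]$ be computed from $f^*$ by (1) and (2) along it.

(a) If $U\in H$ and no deletion step removes a vertex of $Z_U$, then $J$ is good for $U$. In particular, $J$ is good for every $U\in J\cap H$.

(b) $q^*[J]=q[J]\prod_{U\in J\cap H}\rho_U+O(\varepsilon)$. □

**PROOF OF LEMMA 3**

(a) The set $V$ is good because $f(v)/f(u\mid z)=f(z)f(w\mid u,z)$. By (1), deleting a vertex outside $Z_U\cup\{U\}$ preserves goodness. Deleting $U$ gives a function free of $u$, so it also preserves goodness.

Now let $J'$ be good, and consider an initial segment of $J'$. If the segment contains all the vertices of $J'$ that precede $U$, it is obtained by deletions outside $Z_U$, because $Z_U$ precedes $U$. Otherwise, all its vertices precede $U$, and its function $q$ is free of $u$. In both cases it is good.

Consequently, each quotient in (2) is $U$-Lipschitz, except that the quotient for $W=U$ carries the additional factor $f(u\mid z)$. Every district of $J'$ is therefore good, and the first claim follows by induction.

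If $U\in J$, then $U$ belongs to every set of the reduction. A vertex of $Z_U$ always has the child $U$, so it is never removed by a deletion step.

(b) For $J=V$, this is Theorem 1(a). Suppose that it holds for a set $J'$ reached by a reduction, and delete $W$. If $U\in(J'\cap H)\setminus\{W\}$, then $W$ is not a parent of $U$, so $\rho_U$ can be taken outside the sum over $W$. If $W\in H$, then $J'$ is good for $W$ by (a), and (9) removes $\rho_W$. Thus deletions preserve the assertion, and it holds for all initial segments of $J'$.

The quotient for $W$ in (2) is therefore multiplied, up to $O(\varepsilon)$, by $\rho_W$ if $W\in H$ and by one otherwise. Here all denominators are bounded away from zero, since they arise from $f$ and $f^*$ through a bounded number of sums, products and quotients. This proves the assertion for the districts of $J'$. Q.E.D.

**PROOF OF SUFFICIENCY IN THEOREM 2**

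For later use, we allow $Y$ to contain unobserved variables $U$, provided that $Z_U\subseteq Y$ for each of them. By condition (i) and Lemma 3(b),

$$\Psi_{x,y}(f^*)=\sum_{D\setminus Y}q[D]\prod_{U\in D\cap H}\rho_U+O(\varepsilon).\tag{10}$$

Let $U\in(D\cap H)\setminus Y$. We check that every $D_i$ is good for $U$. If $U\in D_i$, this is Lemma 3(a). If $U$ has a child in $D_i$, condition (ii) supplies a reduction ending at $D_i$ whose deletion steps avoid $Z_U$, and Lemma 3(a) applies again. This reduction may differ from the one used in $\Psi_{x,y}$, which is harmless because goodness concerns only the true function $q[D_i]$. In the remaining case, $q[D_i]$ is free of $u$.

Hence $q[D]/f(u\mid z)$ is $U$-Lipschitz. The other factors $\rho_{U'}$ do not involve $u$. Performing the sum over $u$ first and using (9), we can remove $\rho_U$ from (10). Repeating this for each such $U$ gives

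$$\Psi_{x,y}(f^*)=f(y\mid\mathrm{set}(X=x))\prod_{U\in Y\cap H}\rho_U+O(\varepsilon).\tag{11}$$

For $Y\cap H=\emptyset$, this is (8). If the second model is also causal, then $\Psi_{x,y}(f^*)$ is its causal effect, and $\varepsilon=0$ gives identifiability. Q.E.D.

### 4.3 NECESSITY

Parity constructions for hedges are due to Shpitser and Pearl (2006). We superpose two of them, in the spirit of the perturbations of the uniform distribution in Evans (2018), so that they cancel in selected strata.

**PROOF OF NECESSITY IN THEOREM 2**

Suppose that the criterion fails. There are two cases.

*Case 1.* Some $E=D_i$ has an $\emptyset$-hedge $K$. Let $R=\emptyset$ and choose any $W_0\in E$.

*Case 2.* Condition (i) holds, but some $E=D_i$ has a $Z_U$-hedge $K$, where $U\in H\setminus(X\cup Y)$ has a child $W_0\in E$. Let $R=(Z_U\cap K)\setminus E$. Here $U\notin K$, since otherwise the arrows from $Z_U$ to $U$ and from $U$ to $W_0$ would make $K$ an $\emptyset$-hedge.

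In both cases $K$ meets $X$. Otherwise every vertex of $K$ would have a directed path to $Y$ avoiding $X$, so that $K\subseteq D$, and $E$ would not be a district of $D$.

Let each variable $W$ be a pair of signs $(a_W,b_W)$. For a set $J$, write $a_J$ and $b_J$ for the products of the signs over $J$. We specify the distribution of a sign by its conditional mean.

*The first signs.* For each $W\in K\setminus(E\cup R)$, choose a child $c(W)\in K$. Choose spanning trees $\Gamma_1$ and $\Gamma_2$ of the bidirected graphs on $K$ and $E$. Let each $\xi_e$ consist of two independent uniform signs $\xi_{e,1}$ and $\xi_{e,2}$. For $W\in K$, define

$$\alpha_W=\prod_{W':\,c(W')=W}a_{W'}\prod_{e\in\Gamma_1,\ e\ni W}\xi_{e,1},\qquad \beta_W=\mathbf 1\{W\in E\}\prod_{e\in\Gamma_2,\ e\ni W}\xi_{e,2}.$$

For $W\in K\setminus\{W_0\}$, let $a_W$ have mean $(\alpha_W+\beta_W)/3$. Let $a_{W_0}$ have mean

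$$\sigma\,(3^{|E|-|K|}\beta_{W_0}-\alpha_{W_0})/3.$$

In Case 1, take $\sigma=1$ in the first model and $\sigma=-1$ in the second. In Case 2, take $\sigma=a_U$ in both models. The first signs outside $K$ are uniform, with one exception: in the second model of Case 2, $a_U$ has mean $(1+a_R)/8$. All these mechanisms respect $G$, because $R\subseteq\mathrm{pa}(U)$ in Case 2.

Expand the product of the mechanisms on $K$. In each term, a vertex contributes a constant, its $\alpha$, or its $\beta$. A term survives averaging over $\xi$ only if the vertices contributing $\alpha$ form $\emptyset$ or $K$, and those contributing $\beta$ form $\emptyset$ or $E$. The two nonempty choices exclude each other. Thus, with $\kappa=3^{-|K|}$, the average is

$$2^{-|K|}\{1+\kappa\sigma a_E(1-a_R)\}.\tag{12}$$

An intervention on $X$ removes a mechanism in $K\setminus E$ and none in $E$. The $\alpha$ term then vanishes, and the average becomes

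$$2^{-|K\setminus X|}\{1+\kappa\sigma a_E\}.\tag{13}$$

*The second signs.* These carry $a_E$ to the outcome, in the same way in both models. For each $W\in D\setminus Y$, choose a child $c'(W)\in D$. For $W\in D$, let $b_W$ be the product of an independent sign of mean $1/2$, all $b_{W'}$ with $c'(W')=W$, and also $a_W$ if $W\in E$. Outside $D$, let $b_W$ be uniform. Multiplying these equations over $D$ gives

$$\mathrm E(b_Y\mid\mathrm{set}(X=x))=2^{-|D|}\,\mathrm E(a_E\mid\mathrm{set}(X=x)).\tag{14}$$

Both joint distributions are positive.

*Comparison of the models.* Let $x$ set all signs of $X$ to $1$.

In Case 1, $a_R=1$, so (12) gives $f=f^*$. Error-free proxies give $p=p^*$. By (13), the interventional means of $a_E$ are $\kappa$ and $-\kappa$.

In Case 2, $f^*=\rho f$ with $\rho=1+a_U(1+a_R)/8$. In strata with $a_R=-1$, we have $\rho=1$. In strata with $a_R=1$, equation (12) shows that $f$ does not depend on $a_U$. The categories $(1,b_U)$ and $(-1,b_U)$ are then tied and equally probable. Hence Lemma 2 supplies proxies with $p=p^*$. By (13), the interventional mean of $a_E$ is zero in the first model. In the second, it is $\kappa/4$ if $R\subseteq X$ and $\kappa/8$ otherwise.

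In both cases, (14) shows that the causal effects differ. Q.E.D.

### 4.4 AN UNOBSERVED OUTCOME

For an unobserved outcome, identifiability depends on the scale on which the effect is expressed.

**THEOREM 3**

Let $X$ and $Y$ be single variables, where $Y\in H$ and $X$ is an ancestor of $Y$. The following hold in the causal models of Definition 2.

(a) The causal risk ratio $f(y\mid\mathrm{set}(X=x))/f(y\mid\mathrm{set}(X=x'))$ is identifiable for all $x,x',y$ if and only if the two-proxy criterion holds and $Z_Y=\emptyset$. In that case, it satisfies the analogue of (8), with $\Psi_{x,y}(f^*)/\Psi_{x',y}(f^*)$ as its estimate.

(b) In every such diagram, the risks and the risk differences fail to be identifiable, already when $Y$ has three categories. □

**PROOF OF THEOREM 3**

For sufficiency in (a), apply (11) to $x$ and $x'$. The factor $\rho_Y(y)$ cancels, and the denominators are bounded away from zero.

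For the remaining claims, choose a shortest directed path from $X$ to $Y$, and let $W$ be the parent of $Y$ on it. Attach a sign $g$ to each vertex of the path from $X$ to $W$. Let $g_X$ be uniform, and let each later sign have mean one half of the preceding sign.

Suppose first that the criterion fails. Add these signs to the models of Section 4.3, whose construction did not require $Y$ to be observed. No other variable uses the signs of $Y$ there, since all vertices of $K\cup D$ other than $Y$ are its ancestors. We may therefore replace $Y$ by a single sign, equal to $b_Y$ or $g_W$ with probability $1/2$ each. The argument for $p=p^*$ is unchanged. Let $x$ and $x'$ have $a_X=b_X=1$ and opposite values of $g_X$. The risk ratio for $Y=1$ has the form

$$(m+\ell)/(m+\ell'),\tag{15}$$

where $\ell\ne\ell'$ are common to the two models and $m$ differs between them. Thus the ratios differ.

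Suppose next that $Z_Y\neq\emptyset$. Let each variable on the path before $Y$ equal its sign $g$, and let the variables off the path be independent uniform signs.

- If $W\in Z_Y$, give $Y$ mean $0$ in one model and $W/4$ in the other. The risk ratio equals one only in the first.
- Otherwise, choose $Z\in Z_Y$, which is off the path by minimality. When $Z=1$, give $Y$ mean $W/2$. When $Z=-1$, give it mean $0$ in one model and $1/4$ in the other. The ratios again have the form (15).

In both situations, Lemma 2 gives $p=p^*$. This proves (a).

For (b), keep these variables other than $Y$. Let $Y=1$ have probability $1/2+W/4$, and divide the remainder between $Y=2$ and $Y=3$ in the proportion $1:1$ in one model and $3:2$ in the other. These two categories are tied, so Lemma 2 applies. The risks of $Y=2$, and their nonzero difference, are multiplied by $6/5$. Q.E.D.

Two further conclusions follow. If $Y$ is binary and the conditions in (a) hold, the two risk ratios determine the risk difference: either both equal one, or they determine the risks. If $Z_Y\ne\emptyset$ and the criterion holds for the outcome set $\{Y\}\cup Z_Y$, then (11) identifies $f(y,z\mid\mathrm{set}(X=x))/f(y,z\mid\mathrm{set}(X=x'))$. This is the stratum-specific risk ratio when $X$ does not affect $Z_Y$.

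## 5 EXAMPLES

First, consider $X\to Y$ with a binary observed outcome and an unobserved exposure whose levels are none, low and high. Suppose that the hypothetical tables $P(t,s)=p(t,s)$ and $Q(t,s)=p(t,s,Y=1)$ are

$$P=\begin{pmatrix}.20&.10&.10\\.10&.12&.08\\.10&.08&.12\end{pmatrix},\qquad Q=\begin{pmatrix}.044&.024&.032\\.024&.028&.028\\.032&.028&.060\end{pmatrix}.$$

The eigenvalues of $P^{-1}Q$ are $0.2$, $0.2$ and $0.6$, so the theorem of Kuroki and Cai (2008) does not apply. Here our result takes an explicit form: the risk at level $u$ is the unique eigenvalue having an eigenvector $h$ with $h(u)=\max_s|h(s)|$. Indeed, the $u$th column of $A^{-1}$ is such a vector by (5) and Lemma 1. Conversely, such a vector with eigenvalue $\lambda$ satisfies $\Lambda Ah=\lambda Ah$ and, by (4), $(Ah)(u)>0$. The eigenvectors $(1,-1,0)$, $(-1,1,0)$ and $(-1/4,-1/4,1)$ thus give the risks $0.2$, $0.2$ and $0.6$. Treating $S$ as the exposure would give $0.25$, $0.27$ and $0.40$.

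Second, consider the front door diagram $X\to M\to Y$ with $X\leftrightarrow Y$. If $X$ and $M$ are both unobserved and $Z_X=Z_M=\emptyset$, the effect is identifiable. If $Y$ is unobserved as well, with $Z_Y=\emptyset$, the risk ratio is identifiable although no variable of the diagram is recorded. In contrast, let only $M$ be unobserved, with $Z_M=\{X\}$. Then $\{X,Y\}$ is a $Z_M$-hedge for $\{Y\}$, and the effect is not identifiable. By Theorem 1 it is determined whenever there are no ties, so this failure is invisible to a generic analysis.

Third, we show that $1/2$ cannot be lowered in Definition 2, even if the true category is always the most likely report, which is one of the labelling conditions of Hu (2008). Let $a=1/2+\eta$ and $b=1/2-\eta$ with $0<\eta<1/6$, and let

$$A=\begin{pmatrix}a&0&b&0\\0&a&b&0\\0&b&a&0\\0&b&0&a\end{pmatrix},\qquad C=\begin{pmatrix}1&0&0&0\\0&0&1/2&1/2\\1/2&1/2&0&0\\0&0&0&1\end{pmatrix}.$$

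Let $X^*$ be uniform on $\{1,2,3,4\}$ and let $T=X^*$. Draw $X$ from $X^*$ through $C$, and draw $S$ from $X$ through $A$. Let the risk of $Y=1$ be $0.2$ on the event $\{X\in\{1,2\}\}=\{X^*\in\{1,3\}\}$, and $0.6$ otherwise.

Then $S$, $T$ and $Y$ are independent given $X$, and also given $X^*$, with nonsingular error matrices in both cases. In both $A$ and $A^*=CA$, each diagonal entry is at least $1/2-\eta$ and is the strict maximum of its row. Nevertheless, the risks are $(0.2,0.2,0.6,0.6)$ if $X$ is the exposure, and $(0.2,0.6,0.2,0.6)$ if $X^*$ is. Even the sign of the contrast between levels 2 and 3 is lost.

## 6 DISCUSSION

For finite categorical variables measured as in Definition 2, we obtained complete criteria for causal effects on observed outcomes, and for the risk ratio of one exposure on one unobserved outcome. Neither identification nor uniform root-$n$ estimation requires distinct eigenvalues. When the criterion holds, an investigator can fit the measurement model, select any best fit as in Corollary 2, and apply the formula for error-free data.

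Several restrictions remain. The constant in (8) may be large, and we do not give an efficient algorithm for the fit. Errors may depend only on the variable measured and its observed parents. Dependence on other observed variables can be accommodated by adding arrows into that variable when no cycle results, but we then claim only sufficiency. Errors that depend on descendants or on other unobserved variables, confounded proxies, and continuous variables are not covered.
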